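# Constant-Approximate Equilibria Need Not Exist in Network Creation for Greedy Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that route greedily hand each packet to a neighbor closer to its destination. Berger, Friedrich, Lenzner, Machaira and Ruff modeled the formation of such networks as a game. Each of $n$ agents in a metric space buys directed edges at price $\alpha$ and minimizes its edge cost plus the total stretch of its greedy paths. They found 5-approximate pure Nash equilibria in the Euclidean plane, but only $(\alpha+1)$-approximate ones in general metrics.

We show that no constant factor is possible in general. There are Euclidean instances of growing dimension where, in every network, some agent can lower its cost by a factor of $\Omega(\log^{1/5}\alpha)$. The computational obstacle is larger. For some constant $\varepsilon>0$, finding an $\alpha^\varepsilon$-approximate equilibrium is PPAD-hard, even on instances that have a 128-approximate one. On the positive side, for every metric and every $\alpha\ge2$ we compute an $O(\alpha^{1/6}\log^2\alpha)$-approximate equilibrium in expected polynomial time. Hence, unless PPAD can be solved in expected polynomial time, the best factor that efficient algorithms can guarantee is polynomial in $\alpha$.

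## 1 Introduction

Greedy routing lets a network deliver messages without routing tables. A node only compares the positions of its neighbors with that of the destination. Whether this succeeds, and how long the routes are, depends on the available links. In peer-to-peer and ad-hoc systems these links are chosen and paid for by the participants.

Berger et al. [2] introduced a game for this setting and showed that it can lack Nash equilibria, already in the plane. Approximate equilibria are therefore the natural goal: networks in which nobody gains much by rewiring. In the plane, a geometric spanner is stable up to a factor of 5. For arbitrary metrics, the known guarantee is the factor $\alpha+1$ of the complete graph. It says little when links are expensive, which is when their choice matters most.

This leaves the question of whether selfish agents can always be given an almost stable greedy routing network, and whether it can be found when it exists. We show that the first answer is negative, and that the second is negative under a standard complexity assumption. We also show that the factor $\alpha+1$ is far from optimal.

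### 1.1 Model and Preliminaries

We use the model of [2]. An instance is a metric space $(\mathcal P,d)$ on $n\ge2$ agents together with a price $\alpha>0$. Agent $u$ selects a strategy $S_u\subseteq\mathcal P\setminus\{u\}$. The profile $\mathbf s$ yields the network with edges $(u,w)$, for $w\in S_u$, of length $d(u,w)$.

A path to $t$ is *greedy* if each edge strictly decreases the distance to $t$. The *stretch* from $u$ to $t$ is the length of a shortest greedy path divided by $d(u,t)$, and it is infinite if there is no such path. Greedy routing is *enabled* if all stretches are finite. With $\mathrm{stretchcost}_u(\mathbf s)$ denoting the sum of the stretches from $u$, the cost of $u$ is
$$c_u(\mathbf s)=\alpha|S_u|+\mathrm{stretchcost}_u(\mathbf s).$$
Let $\mathrm{opt}_u(\mathbf s)=\min_S c_u(S,\mathbf s_{-u})$. The profile is a *$\beta$-approximate Nash equilibrium* ($\beta$-NE) if $c_u(\mathbf s)\le\beta\,\mathrm{opt}_u(\mathbf s)$ for all $u$. Linking to everybody has finite cost, so every $\beta$-NE enables greedy routing.

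Following [17], a *greedy routing set* of $u$ is a set that contains, for every $t\ne u$, a node strictly closer to $t$ than $u$. Let $\phi(u)$ be the minimum size of such a set.

**Lemma 1.1.** *A greedy path with $j$ edges has stretch at most $2j$. Greedy routing is enabled if and only if every $S_u$ is a greedy routing set of $u$. Moreover, $\mathrm{opt}_u(\mathbf s)\ge\alpha\phi(u)+n-1$.*

*Proof.* Both ends of an edge on a greedy path from $u$ to $t$ lie within distance $d(u,t)$ of $t$. So the edge has length at most $2d(u,t)$. A strategy of finite cost contains a first hop for every destination, and thus is a greedy routing set. Conversely, if all strategies are greedy routing sets, then moving to a closer node is always possible until $t$ is reached. The last claim follows since all stretches are at least 1. ∎

### 1.2 Discussion of the Model Assumptions

**The Penalty:** In [2], a missing greedy path costs an arbitrarily large number $Z$. Every $Z>\beta(\alpha+1)n$ gives the same set of $\beta$-NE as our choice $Z=\infty$.

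**The Input:** For computational statements, $\alpha$ and the matrix of distances are given as rational numbers.

**The Dimension:** We call an instance *Euclidean* if it embeds isometrically in $\mathbb R^{n-1}$. Our negative results use unbounded dimension. They make no claim about any fixed dimension.

### 1.3 Related Work

Network creation games go back to Fabrikant et al. [11]. Moscibroda, Schmid and Wattenhofer [18] studied directed edges and stretch costs under shortest path routing. For the undirected geometric game of Bilò et al. [3], approximate equilibria were constructed by Friedemann et al. [12].

Closest to our work is [2]. Besides the bounds above, it proves that exact equilibria exist in tree metrics and 1-2 metrics, and that deciding their existence is NP-hard in general metrics. Gulyás et al. [13] and Lenzner and Machaira [17] study agents who need greedy paths but ignore their length. With directed edges, that game has exact equilibria in every metric [17]. We are not aware of an earlier improvement of the factor $\alpha+1$ for the game with stretch, or of a superconstant lower bound.

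Greedy routing sets are solutions of set cover instances, a view that is central to work on sparse navigable graphs [5]. Diwan et al. [8] combine near-neighbor edges with random edges or a hitting set. They obtain two-hop greedy paths with average degree $O(\sqrt{n\log n})$. Section 3 uses the same kinds of edges, but needs a much smaller budget that holds for each agent. There we also borrow the repeated halving of a set of overloaded nodes from Thorup and Zwick [21], and the phase analysis of routing from Kleinberg [16].

Our lower bounds use three known ideas:

- Agents who can free-ride on others behave like NOR gates, as in directed public goods games [7, 19]. Like [7], we reduce from Pure-Circuit [6].
- Random tournaments have no small dominating set [10]. Such tournaments also yield lower bounds on the supports of approximate equilibria in bimatrix games [1].
- Many long paths that rarely share a pair of distant nodes are hard to shortcut. This principle underlies Hesse's construction [14].

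### 1.4 Our Contribution

Table 1 compares our results with the previous ones.

| | Berger et al. [2] | This paper |
|---|---|---|
| Non-existence | exact NE | factor $\Omega(\log^{1/5}\alpha)$ (Theorem 2.9) |
| Hardness of approximation | none | $\alpha^\varepsilon$-NE is PPAD-hard, even if a 128-NE exists (Theorem 2.10) |
| NP-hard to decide | existence of an exact NE | 128-NE versus no $\beta$-NE, for any fixed $\beta\ge128$ (Theorem 2.11) |
| Efficient construction | $\alpha+1$ | $O(\alpha^{1/6}\log^2\alpha)$ for $\alpha\ge2$, randomized (Corollary 3.4) |

*Table 1: Approximate equilibria in general metrics. Our negative results hold for Euclidean instances of unbounded dimension with $n\le\alpha$.*

The bounds in the last column also hold with $n$ in place of $\alpha$. In addition, an $O(1)$-NE exists in every metric when $n\ge\alpha^4$ (Theorem 3.3).

The main difficulty in the lower bounds is the slack in a $\beta$-NE. Any agent may buy many edges that it does not need. These edges can shorten the paths of others, or do another agent's job. We first build long greedy paths that survive such purchases, which lets us simulate a purely combinatorial game. We then design instances of that game in which all the slack together cannot restore stability.

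## 2 Euclidean Metrics of High Dimension

All metrics in this section are almost uniform. The stretch of a path is then close to its number of edges, and the small differences between distances decide which paths are greedy.

### Relay Games

**Definition 2.1.** A *relay game* has disjoint finite sets $A$ of *players* and $R$ of *relays*, an undirected graph $F$ on $A$, a finite set $Q$ of *requests*, and a weight $\omega$ with $1/\omega\in\mathbb N$. Each request $q$ has a set $U_q\subseteq A\cup R$ of *members* with levels $\mathrm{lev}_q:U_q\to\{1,\dots,\Delta\}$. The *size* of the game is $M=|A|+|R|+|Q|+\Delta+1/\omega$.

Player $a$ *links* to a set $\sigma_a\subseteq(A\cup R)\setminus\{a\}$, which must contain its neighbors in $F$. A member of $q$ is *served* for $q$ if it is a relay, or if it is a player that links to a served member of smaller level. The cost of $a$ is
$$\kappa_a(\sigma)=1+|\sigma_a|+\omega\cdot|\{q: a\in U_q\text{ and $a$ is not served for }q\}|.$$
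A profile $\sigma$ is a *$\gamma$-equilibrium* if $\kappa_a(\sigma)\le\gamma\,\kappa_a(\sigma'_a,\sigma_{-a})$ for all $a$ and $\sigma_a'$.

Fix a relay game and an integer $\beta\ge1$. We construct an instance of the greedy routing game. Let $L=12M^2$, let $W$ be a prime with $12\beta L\le W\le24\beta L$, and set $\alpha=LW^4/\omega$.

The agents are the players, the relays, two nodes $h$ and $z$, and the following nodes for each request $q$. For every polynomial $f$ of degree at most 3 over $\mathbb F_W$ there is a *target* $t=(q,f)$ and an *exit* $e_t$. Write $f_i=f(i)$ for $1\le i\le L$, and let $f_{-1}=f_0=*$. The *track* of $t$ consists of the nodes
$$v_i(t)=(q,i,f_{i-1},f_i),\qquad 0\le i\le L.$$
Equal tuples denote the same node, so the tracks of one request overlap. A request contributes at most $3W^4$ nodes. Thus $n\le4MW^4$ and $3Mn\le\alpha$.

Each unordered pair of distinct nodes gets a rank $\rho$. The following pairs have rank 0 and are called *tight*:

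- $h$ and any other node that is not a target;
- the edges of $F$;
- consecutive nodes of $z,v_0(t),\dots,v_L(t),t$, for every target $t$;
- $e_t$ and $t$, as well as $e_t$ and any relay in $U_q$, for every target $t$ of $q$.

For a target $t$ of $q$ and a member $u\in U_q$, we set
$$\rho(v_i(t),t)=L-i,\qquad \rho(z,t)=L+1,$$
$$\rho(u,t)=L+1+\mathrm{lev}_q(u),\qquad \rho(h,t)=L+\Delta+2.$$
All remaining pairs have rank $\rho^*=L+\Delta+3$. For $x\ne y$, let $d(x,y)=1+\rho(x,y)/(3n\rho^*)$.

All these distances lie in $[1,2]$, so $d$ is a metric. By Schoenberg's criterion [20], it is Euclidean if $\sum_{x,y}c_xc_yd(x,y)^2\le0$ whenever $\sum_xc_x=0$. We have $1\le d(x,y)^2\le1+1/n$ for $x\ne y$. Hence the sum is at most $-\sum_x c_x^2+\frac1n(\sum_x|c_x|)^2\le0$, as required.

No third node is closer to one end of a tight pair than the other end is. Therefore an agent with finite cost has edges to all its tight partners. We call a profile *proper* if every agent has these edges. A proper profile *projects* to the profile $\sigma_a=S_a\cap(A\cup R)$ of the relay game.

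Let $B_x$ consist of the tight partners of $x$ and the nodes in $\{h,z\}\setminus\{x\}$. For a player $x$, let $\nu_x$ count the requests of which it is an unserved member in the projection. Let $\nu_z=|Q|$, let $\nu_x=1$ for track nodes, and let $\nu_x=0$ for all other agents.

**Lemma 2.2.** *In a proper profile with $S_x\supseteq B_x$, we have $c_x\le\alpha(|S_x|+1+4\omega\nu_x)$.*

*Proof.* Call a path *short* if it has at most $M+1$ edges. Since $M\ge2$, a short greedy path has stretch at most $3M$. All destinations reached by such paths together contribute at most $3Mn\le\alpha$.

A destination that is not a target is reached directly or via $h$. Now let $t$ be a target of $q$. The exit $e_t$ reaches it directly. The node $h$ and the relays in $U_q$ reach it via $e_t$. If $\rho(x,t)=\rho^*$, then $x,h,e_t,t$ is greedy. A served player follows links of decreasing level to a relay and continues via $e_t$, using at most $\Delta+1$ edges. All these paths are short.

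In the remaining case, $x$ is an unserved player in $U_q$, or $z$, or a node on the track of $t$. This concerns the targets of at most $\nu_x$ requests. Such a player moves to $z$, and from $z$ or a track node we follow the track. This is a greedy path with at most $L+3$ edges, so its stretch is at most $4L$. The targets of one request contribute at most $4LW^4=4\alpha\omega$. ∎

In particular, if a player uses $S_a=\sigma_a\cup\{h,z\}$ in a proper profile, then
$$c_a\le4\alpha\,\kappa_a(\sigma).\tag{1}$$

We call the players, the node $z$, and the track nodes $v_i(t)$ with $i<L$ *inner* agents. An inner track node $x$ has $|B_x|\le2W+2$, and we have $5M+3\le3W$. So Lemma 2.2 also gives
$$c_x\le3W\alpha\tag{2}$$
for every inner agent that uses $B_x$ and for every player $x$ that uses $\sigma_x\cup\{h,z\}$.

The next lemma shows that the slack of a $\beta$-NE does not suffice to shorten the tracks.

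**Lemma 2.3.** *Consider a proper profile in which every inner agent has at most $3\beta W$ edges. Then $c_a\ge\frac\alpha4\kappa_a(\sigma)$ for every player $a$.*

*Proof.* Let $a$ be an unserved member of $q$. Call a target $t$ of $q$ *spoiled* if one of the following holds:

- a player or $z$ has an edge to one of $v_2(t),\dots,v_L(t),e_t,t$;
- some $v_i(t)$ with $i\le L-2$ has an edge to one of $v_{i+2}(t),\dots,v_L(t),e_t,t$.

Choose $t=(q,f)$ uniformly at random. The values of $f$ at any four distinct points are independent and uniform. Hence, conditioned on $v_i(t)$, the pair $(f_{j-1},f_j)$ is uniform for each $j\ge i+2$. Also, $t$ determines $v_L(t)$. So each edge of $v_i(t)$ spoils $t$ with conditional probability at most $W^{-2}$. The same bound holds unconditionally for each edge of a player or of $z$. Thus $t$ is spoiled with probability at most
$$(M+L)\cdot3\beta W/W^2\le6\beta L/W\le1/2.$$

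Consider a greedy path from $a$ to an unspoiled target $t$. It can only visit members of $q$, the node $z$, the track of $t$, the exit $e_t$, and $t$. The members on it form an initial segment with decreasing levels. None of them is a relay, since otherwise $a$ would be served. As $t$ is unspoiled, the path enters the track at $v_0(t)$ or $v_1(t)$ and visits all of $v_1(t),\dots,v_{L-1}(t)$. It has at least $L$ edges, and so its stretch is at least $L/2$.

The targets of $q$ therefore contribute at least $W^4L/4=\alpha\omega/4$ to $c_a$. Finally, $h\in S_a$ gives $|S_a|\ge|\sigma_a|+1$. ∎

**Theorem 2.4.** *Given a relay game of size $M$ and an integer $\beta\ge1$, one can construct in time $\mathrm{poly}(M,\beta)$ a Euclidean instance with $\beta\le n\le\alpha\le\mathrm{poly}(M,\beta)$ such that:*

1. *every $\beta$-NE projects to a $16\beta$-equilibrium of the relay game;*
2. *if the relay game has a $\gamma$-equilibrium, where $\gamma\ge1$, then the instance has a $16\gamma$-NE.*

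*Proof.* We use the instance above. A $\beta$-NE is proper. By (2), applied to the deviation $B_x$, every inner agent has at most $3\beta W$ edges in it. For any alternative $\sigma'_a$, Lemma 2.3 and (1) give
$$\tfrac\alpha4\kappa_a(\sigma)\le c_a(\mathbf s)\le\beta\,c_a(\sigma'_a\cup\{h,z\},\mathbf s_{-a})\le4\alpha\beta\,\kappa_a(\sigma_a',\sigma_{-a}).$$
This proves the first claim.

Now let $\sigma$ be a $\gamma$-equilibrium. Let each player $a$ use $\sigma_a\cup\{h,z\}$, and let each other agent $x$ use $B_x$. A non-player $x$ with $j$ tight partners has $j\ge\max\{1,\nu_x\}$. It pays at most $\alpha(j+3+4j)\le8\alpha j$, and each of its strategies costs at least $\alpha j$.

By (2), a player cannot gain by buying more than $3\beta W$ edges. It cannot gain by dropping a tight edge either. Lemma 2.3 applies to every other deviation. The resulting cost is at least $\alpha\kappa_a(\sigma)/(4\gamma)$, which by (1) is at least $c_a(\mathbf s)/(16\gamma)$. ∎

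### Worker Systems

We next design players that buy many links when others buy few, and few links when others buy many. Fix an integer $\gamma\ge1$. Let
$$k=100\gamma,\qquad D=\gamma(k+2),$$
and let $K$ be the smallest power of two with $K\ge2D$.

**Definition 2.5.** A *worker system* consists of:

- a rooted forest $F$ without isolated nodes, whose leaves are *workers* and whose other nodes are *collectors*;
- an irreflexive relation "$a$ *listens to* $b$" on the workers, such that each worker listens to workers of at most two trees;
- a power of two $K_a\ge K$ for each worker $a$, its *threshold*.

A worker system defines a relay game whose players are the nodes of $F$. Each worker $b$ owns $k$ *slots* $(b,j)$, and each slot has its own relay $r_{b,j}$.

We also need labels $\chi_a:\Omega\to\{1,\dots,K_a\}$ that are uniform and pairwise independent under the uniform distribution on $\Omega$. Take the smallest field $\mathbb F$ of characteristic two whose order is at least the number of workers and at least every threshold. Identify the workers with distinct elements of $\mathbb F$, and let $\Omega=\mathbb F^2$. Obtain $\chi_a(\xi_1,\xi_2)$ from $\xi_1+a\xi_2$ by a map with fibers of equal size.

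There is a request $(b,j,\xi)$ for every slot $(b,j)$ and every $\xi\in\Omega$, and $\omega=1/(k|\Omega|)$. Let $\Delta$ be the height of $F$ plus 4. The members of $(b,j,\xi)$ are:

- the relay $r_{b,j}$, at level 1;
- the nodes on the path from $b$ to its root, at levels $2,3,\dots$;
- for each worker $a$ that listens to $b$ and has $\chi_a(\xi)\le k$, the relay $r_{a,\chi_a(\xi)}$ at level $\Delta-1$ and $a$ itself at level $\Delta$.

A worker can thus serve itself through its own relays, and in doing so it serves its listeners. The labels make the relays of other listeners nearly useless to it.

Let $v$ be $b$ or an ancestor of $b$. The slot $(b,j)$ is *open at $v$* if no node on the path from $b$ to $v$, ends included, links to $r_{b,j}$. Links along $F$ are mandatory. So $v$ is unserved for $(b,j,\xi)$ exactly if $(b,j)$ is open at $v$. Let $m(v)$ be the number of slots open at $v$. For a collector $v$, let $m^-(v)$ be the sum of $m$ over its children.

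A slot is *open* if it is open at its root. Let $o(a)$ count the open slots of the workers to which $a$ listens. This number does not depend on $\sigma_a$.

A worker is *rich* if it links exactly to its parent and its own $k$ relays. It is *poor* if it links exactly to its parent and to the roots of the workers it listens to.

**Lemma 2.6.** *The following hold for every worker $a$, whatever the others play.*

1. *Being rich costs $k+2$.*
2. *Being poor costs at most $5+o(a)/K_a$.*
3. *A strategy with $x\le K/2$ links that omits $y$ of the relays of $a$ costs at least $1+y\,(o(a)-x)/(2kK_a)$.*

*Proof.* A rich worker is served for all its requests. A poor worker has at most three links, and the requests of its own slots have total weight 1. As a listener, it is served through a root unless the slot is open. Each open slot that it listens to contributes at most $\omega|\Omega|k/K_a=1/K_a$.

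For the third claim, fix an omitted relay $r_{a,i}$. Also fix an open slot $(b,j)$ such that $a$ listens to $b$ and does not link to $r_{b,j}$. There are at least $o(a)-x$ such slots. Consider the $|\Omega|/K_a$ requests $(b,j,\xi)$ with $\chi_a(\xi)=i$.

The path from $b$ to its root is unserved for these requests. So $a$ can only be served through a link to some $r_{a',i'}$ with $a'\ne a$ and $\chi_{a'}(\xi)=i'$. By pairwise independence, one link works for at most a $1/K$ fraction of the requests. Hence $a$ is unserved for at least half of them, which have total weight at least $1/(2kK_a)$. Different choices of $i$ and $(b,j)$ give disjoint sets of requests. ∎

**Lemma 2.7.** *In every $\gamma$-equilibrium, each worker $a$ and each collector $v$ satisfy:*

1. *if $o(a)\le K_a$, then $m(a)\ge94\gamma$;*
2. *if $o(a)\ge3DkK_a$, then $m(a)=0$;*
3. *$m(v)\ge0.99\,m^-(v)-\gamma(1+\deg_F v)$.*

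*Proof.* In the first case, being poor costs at most 6. So $a$ has at most $6\gamma$ links and omits at least $94\gamma$ of its relays.

Comparison with being rich shows that every worker pays at most $D$, and so has at most $D\le K/2$ links. In the second case, omitting a relay would then cost at least $1+(3DkK_a-D)/(2kK_a)>D$.

With only its mandatory links, $v$ would pay $1+\deg_Fv+m^-(v)/k$. So it has at most $\gamma(1+\deg_Fv)+m^-(v)/100$ links. Each link closes at most one slot. ∎

We also need a sufficient condition for stability. Let $\theta(a)=o(a)/(kK_a)$.

**Lemma 2.8.** *Suppose that every worker $a$ is either poor with $\theta(a)\le4$ or rich with $\theta(a)\ge1$. Suppose also that every collector $v$ has only its mandatory links and has at most $\deg_Fv$ poor workers below it. Then the profile is an 8-equilibrium.*

*Proof.* A collector pays at most $1+2\deg_Fv$ and cannot pay less than $1+\deg_Fv$.

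Consider any strategy of a worker $a$, with $x$ links. If $x\ge k/2$, it costs at least $1+k/2$. Otherwise it omits at least $k/2$ of the relays of $a$. Since $o(a)$ is a multiple of $k$, either $o(a)=0$ or $o(a)-x\ge o(a)/2$. By Lemma 2.6, the cost is then at least $1+k\theta(a)/8$.

So every strategy costs at least $1+\frac k8\min\{\theta(a),4\}$. A poor worker pays at most $5+k\theta(a)$ and a rich one pays $k+2$. Under our assumptions, both are within a factor of 8 of this bound. ∎

### Equilibrium Existence

**Theorem 2.9.** *For every integer $\beta\ge1$ there is a Euclidean instance with $n\le\alpha\le2^{O(\beta^5)}$ that has no $\beta$-NE.*

*Proof.* Let $\gamma=16\beta$. By Theorem 2.4, it suffices to give a worker system whose relay game has size $2^{O(\gamma^5)}$ and no $\gamma$-equilibrium.

Set $\mu=6DkK+k=O(\gamma^5)$ and $N=8^\mu$. There is a tournament on $N$ vertices in which, for every set $Y$ of $\mu$ vertices, some vertex outside $Y$ has no arc to $Y$. Indeed, as in [10], a random tournament fails with probability at most
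$$N^\mu(1-2^{-\mu})^{N-\mu}\le\exp(3\mu^2-4^\mu/2)<1.$$

Let $F$ be the complete binary tree with $N^2$ leaves. It has $N$ subtrees of height $3\mu$. We call their leaf sets *groups* and identify them with the vertices of the tournament. Worker $a$ listens to $b\ne a$ if they are in the same group, or if there is an arc from the group of $a$ to that of $b$. All thresholds are $K$. The relay game has size $2^{O(\mu)}$. Suppose that it has a $\gamma$-equilibrium.

**Case 1: At least $\mu$ slots are open.** Select $\mu$ of them. At least $\mu(\mu-k)/2$ unordered pairs of these slots have different owners, and in each such pair one owner listens to the other. By averaging, the owner $a$ of some open slot has $o(a)\ge(\mu-k)/2=3DkK$. Lemma 2.7 gives $m(a)=0$. So $a$ has no open slot, a contradiction.

**Case 2: Fewer than $\mu$ slots are open.** Let $Y$ be a set of $\mu$ groups that contains all their owners. Take a group outside $Y$ with no arc to $Y$. Every worker $a$ in this group has $o(a)=0$, and hence $m(a)\ge94\gamma$.

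Collectors have degree at most 3. So Lemma 2.7 gives $m(v)\ge0.9\,m^-(v)$ whenever $m^-(v)\ge45\gamma$. By induction, a node at height $i\le3\mu$ in the subtree of our group has $m\ge94\gamma\cdot1.8^i$. Each of the remaining $3\mu$ steps to the root retains at least a $0.9$ fraction, and the bound stays above $45\gamma$ throughout. The number of open slots is therefore at least $94\gamma\cdot1.62^{3\mu}>\mu$, again a contradiction. ∎

In these instances $\beta=\Omega(\log^{1/5}\alpha)$, and also $\beta=\Omega(\log^{1/5}n)$.

### Computational Complexity

An instance of Pure-Circuit has a set $V$ of nodes and a set of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates:

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and 0 if some input is 1.
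- A PURIFY gate has one input and two outputs. Some output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete [6, Theorem 2.1].

Let $K'$ be the smallest power of two with $K'\ge3DkK$, and let $g=6DK'$. A *NOR network* is a set of nodes, each having one or two other nodes as inputs and a threshold $K_v\in\{K,K'\}$. We turn it into a worker system. Node $v$ becomes a star with one collector and $g$ workers of threshold $K_v$. These workers listen to all workers of the inputs of $v$.

Let $m_v$ be the number of open slots in this star, and let $o_v$ be the sum of $m_u$ over the inputs $u$ of $v$. Note that $0.99\cdot94\gamma g-\gamma(g+1)\ge50\gamma g=3DkK'$. So, by Lemma 2.7, every $\gamma$-equilibrium satisfies
$$o_v\le K_v\ \Rightarrow\ m_v\ge3DkK',\qquad\quad o_v\ge3DkK_v\ \Rightarrow\ m_v=0.\tag{3}$$
We give $v$ the *value* 0 if $m_v=0$, the value 1 if $m_v\ge3DkK'$, and $\bot$ otherwise. By (3), a node has value 1 if all its inputs have value 0. It has value 0 if some input has value 1. This holds for either threshold.

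**Theorem 2.10.** *There is a constant $\varepsilon>0$ such that computing an $\alpha^\varepsilon$-NE is PPAD-hard, and so is computing an $n^\varepsilon$-NE. This holds even for Euclidean instances that have a 128-NE.*

*Proof.* Given an instance of Pure-Circuit, let $\beta=|V|$ and $\gamma=16\beta$. We build a NOR network that contains $V$. The output of a NOR gate keeps its two inputs. For a PURIFY gate with input $u$ and outputs $v,w$, we add nodes $v',w'$ with the single input $u$. The only input of $v$ is $v'$, and the only input of $w$ is $w'$. The nodes $w'$ have threshold $K'$, and all other nodes have threshold $K$.

The values in a $\gamma$-equilibrium satisfy all NOR gates, and a PURIFY gate copies an input in $\{0,1\}$. It remains to see that some output of a PURIFY gate always lies in $\{0,1\}$. If $m_u\le K'$, then $w'$ has value 1 by (3), so $w$ has value 0. Otherwise $m_u\ge3DkK$, so $v'$ has value 0 and $v$ has value 1. Thus the values solve the given instance.

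Next we show that the relay game has an 8-equilibrium. For a vector $x$ with one entry in $[0,g]$ per node, let $\theta_v(x)$ be the sum of $x_u/K_v$ over the inputs $u$ of $v$. By Brouwer's theorem, some $x$ satisfies
$$x_v=g\cdot\min\{1,\max\{0,3-\theta_v(x)\}\}\qquad\text{for all }v.$$
Then $x_v>0$ implies $\theta_v(x)<3$, and $x_v<g$ implies $\theta_v(x)>2$.

Make $\lfloor x_v\rfloor$ workers of $v$ poor and the others rich. Give the collectors only their mandatory links. Each worker $a$ of $v$ then has $\theta_v(x)-2/K\le\theta(a)\le\theta_v(x)$. So Lemma 2.8 applies.

Theorem 2.4 now gives a Euclidean instance that has a 128-NE, and each of whose $\beta$-NE yields a solution of the circuit. The construction takes polynomial time, and $|V|\le n\le\alpha\le|V|^c$ for an absolute constant $c$. For $\varepsilon=1/c$ we get $n^\varepsilon\le\alpha^\varepsilon\le\beta$. We may assume that $|V|\ge128^c$, so that an $n^\varepsilon$-NE exists. ∎

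Combining the two constructions shows that the best factor of a given instance is hard to estimate.

**Theorem 2.11.** *For every fixed integer $\beta\ge128$, it is NP-hard to distinguish Euclidean instances that have a 128-NE from those that have no $\beta$-NE.*

*Proof.* Let $\gamma=16\beta$. Given a 3-SAT formula, we build a NOR network. Each literal $\ell$ has a node whose input is the node of $\bar\ell$. It also has a node $\ell'$ with input $\ell$ and threshold $K'$. All other thresholds are $K$. We add an acyclic circuit for
$$\neg\bigvee_{\text{clauses }C}\ \bigwedge_{\ell\in C}\ell',$$
using $p\wedge p'=\mathrm{NOR}(\neg p,\neg p')$ and $p\vee p'=\neg\mathrm{NOR}(p,p')$. Finally, we add the worker system of Theorem 2.9, and let all its workers also listen to the workers of the output node. For fixed $\beta$, the relay game has polynomial size.

Suppose the formula is unsatisfiable, and consider a $\gamma$-equilibrium. If $m_\ell\le K'$, then $\ell'$ has value 1. Otherwise $m_{\bar\ell}=0$ by (3), and $\bar\ell'$ has value 1. So there is a truth assignment under which $\ell'$ has value 1 for every false literal $\ell$. Some clause is false under it.

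A conjunction has value 1 if both its inputs do, and a disjunction has value 1 if one input does. Hence the output node has value 0 and has no open slot. Both cases in the proof of Theorem 2.9 now apply to the binary tree, which gives a contradiction.

Suppose the formula is satisfiable. A satisfying assignment extends to Boolean values in which each node is the NOR of its inputs and the output is 1. Make the workers of nodes with value 1 poor. Make all other workers rich, including those of the binary tree, and give collectors only their mandatory links. Poor workers have $\theta=0$, and rich workers have $\theta\ge g/K'\ge1$. By Lemma 2.8, this is an 8-equilibrium.

Theorem 2.4 transfers both conclusions to the greedy routing game. ∎

## 3 General Metrics

We now improve the factor $\alpha+1$ in every metric. First we reduce all stretches with a few extra edges per agent. Then we let agents add cheap responses without ever removing an edge.

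### Short Greedy Paths

**Theorem 3.1.** *Let $G$ be a network that enables greedy routing, and let $\lambda\ge1$ be an integer. In expected time polynomial in $\lambda$ and the input size, one can add at most $2\lambda$ outgoing edges per node so that every ordered pair has a greedy path with $O((1+\sqrt n/\lambda)\log^2n)$ edges.*

*Proof.* Let $V_1=\mathcal P$. Given a nonempty set $V_i$, put $r_i=|V_i|/\sqrt n$. Call $t\ne u$ *$i$-near* to $u\in V_i$ if at most $r_i$ nodes $w\in V_i$ satisfy $d(w,t)\le d(u,t)$. Each $t$ is $i$-near to at most $r_i$ nodes, so there are at most $\sqrt n\,|V_i|$ such pairs.

Let $V_{i+1}$ consist of the nodes of $V_i$ with more than $2\sqrt n$ $i$-near destinations. Then $|V_{i+1}|<|V_i|/2$. We say that the nodes of $V_i\setminus V_{i+1}$ have *class* $i$. There are at most $\ell=\lfloor\log_2n\rfloor+1$ classes.

Each node of class $i$ draws $\lambda$ uniform samples from $V_i$. It also draws $\lambda$ uniform samples from its $i$-near destinations, if it has any. All samples are independent, and the node adds edges to all sampled nodes other than itself.

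Fix a destination $t$, and let $\psi_i(u)=|\{w\in V_i:d(w,t)<d(u,t)\}|$. No $\psi_i$ increases along a greedy path to $t$. A node $u\ne t$ of class $i$ has one of three types.

1. The destination $t$ is $i$-near to $u$. We call a sample from the near destinations *successful* if it equals $t$.
2. It is not $i$-near, and $\psi_i(u)>r_i$. We call a sample from $V_i$ *successful* if it is among the $\lceil\psi_i(u)/2\rceil$ nodes of $V_i$ closest to $t$, with ties broken in a fixed way. Such a node $w$ is strictly closer to $t$ than $u$, and $\psi_i(w)<\psi_i(u)/2$.
3. It is not $i$-near, and $\psi_i(u)\le r_i$. Then $d(u,t)$ is the $(\lfloor r_i\rfloor+1)$-th smallest distance from $V_i$ to $t$, counted with multiplicity. A greedy path contains at most one such node per class.

For the first two types, each of the $\lambda$ relevant samples is successful with probability at least $1/(2\sqrt n)$. So some sample is successful with probability at least
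$$1-e^{-\lambda/(2\sqrt n)}\ge p:=\frac1{1+2\sqrt n/\lambda}.$$

From a given source, follow a successful sample whenever there is one. Otherwise follow a fixed edge of $G$ that leads closer to $t$. This path is greedy, so it never examines the samples of a node twice. It has at most one success of type 1, and at most $\ell$ successes of type 2 per class. These are at most $2\ell^2$ successes in total.

Let $T=\lceil40\ell^2/p\rceil$. By the Chernoff bound [9], the probability that the path visits $T$ nodes of the first two types is at most
$$\Pr[\mathrm{Bin}(T,p)\le2\ell^2]\le e^{-Tp/8}\le n^{-5}.$$
With probability at least $1/2$, all pairs therefore have greedy paths with at most $T+\ell$ edges. We check this by breadth-first search for each destination and resample if it fails. ∎

### Approximate Equilibria

For $\alpha<2$, the complete graph is a 3-NE [2]. So we assume $\alpha\ge2$.

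**Theorem 3.2.** *For every metric and $\alpha\ge2$, an $O(b\log^2n)$-NE can be computed in expected polynomial time, where*
$$b=\max\Big\{1,\ \min\{\alpha/\sqrt n,\ n^{3/2}/\alpha\}^{1/3}\Big\}\le\min\{\alpha,n\}^{1/6}.$$

*Proof.* Let $H=1+\ln n$, $\eta=\max\{1,n/\alpha\}$ and $\lambda=\lceil b\eta\rceil$. By Lemma 1.1, we always have $\mathrm{opt}_u\ge\alpha\eta/2$, and hence $\alpha\lambda\le4b\,\mathrm{opt}_u$.

Greedy set cover [4] gives each agent $u$ a greedy routing set of size at most $H\phi(u)$. We then apply Theorem 3.1. By Lemma 1.1, all stretches are now at most some $\Lambda=O((1+\sqrt n/\lambda)\log^2n)$.

For fixed $\mathbf s_{-u}$, choosing $S_u$ is an uncapacitated facility location problem. Opening $w$ costs $\alpha$. A destination $t$ may be assigned to $w$ if $d(w,t)<d(u,t)$. The assignment cost is $d(u,w)$ plus the length of a shortest greedy path from $w$ to $t$, all divided by $d(u,t)$. This cost does not depend on $S_u$, because such a path cannot visit $u$. Hochbaum's algorithm [15] approximates facility location with arbitrary nonnegative costs and at most $n$ clients within a factor of $H$. It thus finds in polynomial time a response $S_u'$ with $c_u(S_u',\mathbf s_{-u})\le H\,\mathrm{opt}_u(\mathbf s)$.

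We repeat the following step. Compute these responses for the current profile. If some agent $u$ satisfies
$$|S_u'|\le H\lambda\qquad\text{and}\qquad c_u(S_u',\mathbf s_{-u})\le\tfrac12\,\mathrm{stretchcost}_u(\mathbf s),$$
replace $S_u$ by $S_u\cup S_u'$. Otherwise stop.

A step at least halves the stretchcost of $u$ and increases no stretch. Stretchcosts lie between $n-1$ and $2n(n-1)$. So each agent moves at most $\log_2(2n)$ times.

Consider an agent $u$ in the final profile. Its edge cost is at most
$$\alpha\big(H\phi(u)+2\lambda+H\lambda\log_2(2n)\big)=O(b\log^2n)\cdot\mathrm{opt}_u.$$
If $|S_u'|\le H\lambda$, then its stretchcost is less than $2H\,\mathrm{opt}_u$, since the process has stopped. Otherwise $\alpha H\lambda<H\,\mathrm{opt}_u$, and so
$$\frac{\mathrm{stretchcost}_u}{\mathrm{opt}_u}\le\frac{n\Lambda}{\alpha\lambda}=O(\log^2n)\cdot\Big(\frac n{\alpha\lambda}+\frac{n^{3/2}}{\alpha\lambda^2}\Big).$$
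The first term in parentheses is at most 1. The second is at most $b$, because
$$\frac{n^{3/2}}{\alpha\eta^2}=\min\{\alpha/\sqrt n,\ n^{3/2}/\alpha\}\le b^3.$$
In both cases $c_u=O(b\log^2n)\cdot\mathrm{opt}_u$. ∎

To obtain a bound in $\alpha$ alone, we treat large networks separately.

**Theorem 3.3.** *Every instance with $\alpha\ge2$ and $n\ge\alpha^4$ has an $O(1)$-NE. On such instances an $O(\log\alpha)$-NE can be computed in polynomial time.*

*Proof.* Let $r=\lceil\alpha\ln n\rceil\le n$. Let $N_t$ consist of $r$ nodes closest to $t$, with ties broken arbitrarily. For any family of these sets, some node lies in at least an $r/n$ fraction of them. So a greedy choice gives a set $X$ of at most $1+n/\alpha$ nodes that meets every $N_t$.

Add to $X$ all nodes that lie in more than $n/\alpha$ of the sets $N_t$. There are at most $\alpha r$ such nodes. Since $n\ge\alpha^4$, we still have $|X|=O(n/\alpha)$.

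Each agent $u$ links to a greedy routing set $C_u$ and to $X\setminus\{u\}$. If $u\notin X$, it also links to all $t\ne u$ with $u\in N_t$.

Fix $t$, and let $x$ be a node of $X$ closest to $t$. If $x=t$, everybody has an edge to $t$. Otherwise, every node $y\ne t$ with $d(y,t)<d(x,t)$ lies in $N_t\setminus X$ and has an edge to $t$. A node at distance exactly $d(x,t)$ reaches $t$ or such a node $y$ through its greedy routing set. Any farther node first moves to $x$. Thus all pairs have greedy paths with at most three edges, and
$$c_u\le\alpha|C_u|+O(n).$$

If $|C_u|=\phi(u)$ for all $u$, this is an $O(1)$-NE by Lemma 1.1. For the algorithm, we compute $C_u$ by greedy set cover. After $\lceil\phi(u)\ln\alpha\rceil$ steps, at most $n/\alpha$ destinations are uncovered. Hence $|C_u|\le\lceil\phi(u)\ln\alpha\rceil+n/\alpha$, and we obtain an $O(\log\alpha)$-NE. ∎

**Corollary 3.4.** *For every metric and $\alpha\ge2$, an $O(m^{1/6}\log^2m)$-NE can be computed in expected polynomial time, where $m=\min\{\alpha,n\}$.*

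*Proof.* If $n\ge\alpha^4$, use Theorem 3.3. Otherwise $\log n=O(\log m)$, and Theorem 3.2 applies. ∎

## 4 Conclusion

The constant-factor stability known for the plane does not extend to general metrics, or even to Euclidean spaces of high dimension. Unless PPAD can be solved in expected polynomial time, efficient algorithms must lose a power of $\alpha$. Up to logarithmic factors, the power $1/6$ suffices.

Two quantitative gaps remain. We did not optimize the small constant $\varepsilon$ in Theorem 2.10, so the exact exponent is open. For existence alone, our bounds are $\Omega(\log^{1/5}\alpha)$ and $O(\alpha^{1/6}\log^2\alpha)$, and we do not know whether a polylogarithmic factor is always attainable.

Our lower bounds also use many equal distances, and they rely on greedy paths being unable to move away from their destination. They do not settle the question for points in general position or for the shortest path model of [18].
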